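# Optimal Sample Complexity for Estimating Covariances between Latent Variables with Application to Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $p$ correlated latent variables is seen only through a noisy $q$-dimensional vector with an $s$-sparse loading. How many samples are needed to estimate all latent covariances, up to sign flips, within error $\Delta$? For constant variances, Long, Song and Honorio (2026) gave a sufficient sample size of order $(s^2\log(pq)+s^3\log q)/\Delta^2$. We show that the minimax sample complexity is of order

$$\frac{\log p}{\Delta^2}+\frac{s}{\Delta}\log\Big(1+\frac{\sqrt{q\log p}}{s}\Big)+s\log\frac{eq}{s}.$$

We also determine its dependence on the confidence level and on the noise-to-signal ratio, with no restriction on that ratio. The estimator handles sub-Gaussian data and knows neither the sparsity nor the noise level. For latent correlations the middle term disappears, which yields a better guarantee for recovering the latent graph. The optimal estimator uses an exhaustive search. A polynomial-time version has the same error bound throughout the range in which the earlier guarantee is informative.

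## 1 INTRODUCTION

Covariance and precision matrices summarize how a collection of variables move together. In many studies those variables cannot be recorded, and each is represented by a long vector of surrogate measurements, only a few of which respond to it. It is then natural to ask how many more samples this indirect view costs.

Long et al. (2026) formalized the question with one sparse spiked covariance model per latent variable. Their estimator applies sparse principal component analysis (PCA) to each block. For $n$ samples and constant variances, their Theorem 2 bounds the entrywise error, up to sign flips, by a quantity of order

$$\frac{s\sqrt{\log(pq)}+s^{3/2}\sqrt{\log q}}{\sqrt n}. \tag{1}$$

They give no lower bound. Related models were studied by Eisenach et al. (2020), where the loadings within a cluster are equal, and by Cui and Xu (2026), who analyze likelihood estimates of loadings and factors.

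Sharper results exist for a single block. Cai et al. (2013, 2015) found the minimax rates for the loading and for the spiked matrix, as well as the detection boundary for spikes below the noise level. Estimating the loading or the matrix within error $\Delta$ takes order $s\log(eq/s)/\Delta^2$ samples. Janková and van de Geer (2021) obtained an asymptotically normal estimator of the leading eigenvalue when $s=o(\sqrt n/\log q)$. In the Gaussian mean model, sharp rates are known for sparse quadratic functionals (Collier et al., 2017) and for related tests with many comparisons (Liu et al., 2021; Knight and Chhor, 2026). To our knowledge, the sample complexity of the latent covariance problem has remained open.

**Contributions.** First, we give an estimator whose leading error term is $\sqrt{\log p/n}$, as it would be if the latent variables were observed. Sparsity enters only through a term of order $1/n$ and a minimum sample size. Second, we prove that all three quantities are optimal up to constants, jointly in the dimensions, sparsity, accuracy, confidence and noise level. In particular, the result covers low-noise settings in which the covariances can be estimated although the loadings cannot. Third, we find the sample complexity for latent correlations, which can be of smaller order. Fourth, we give a polynomial-time version of the estimator. Finally, we apply the results to the latent precision matrix.

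## 2 NOTATION

For a vector $g$, $\|g\|$ is its Euclidean norm and $g_S$ is $g$ with the entries outside $S$ set to zero. The set $\mathrm{top}_k(g)$ contains the indices of its $k$ entries of largest magnitude, with ties broken by index. For a matrix, $\|\cdot\|_\infty$ is the entrywise maximum norm.

A variable $Y$ is sub-Gaussian with parameter $\gamma$ if $\mathbb E e^{tY}\le e^{\gamma^2t^2/2}$ for all real $t$. A random vector has this property if its inner product with every unit vector does.

The letter $C$ denotes a positive constant that may change from line to line. It depends only on $\gamma$ in the upper bounds and is absolute in the lower bounds. In sample size conditions, $C$ is taken sufficiently large. We write $\asymp$ for equality up to such constants.

## 3 MAIN RESULTS

We begin with the model and with the population identities behind the method. We then define the estimator and state the upper and lower bounds. Auxiliary results are in Appendix A and the remaining proofs are in Appendix B.

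### 3.1 Generative Model

The model is that of Long et al. (2026). We make explicit that the noise is independent of the latent variables, which their proofs also use.

**Definition 1.** For $i=1,\dots,p$, we observe

$$x_i=c_iz_i+\epsilon_i\in\mathbb R^{q_i},\qquad 2\le q_i\le q,$$

where $c_i$ is a unit vector with at most $s\le q$ nonzero entries. The latent vector $z$ has mean zero and covariance $\Sigma$. The noise $\epsilon_i$ has mean zero and covariance $\sigma_i^2I$, and $z,\epsilon_1,\dots,\epsilon_p$ are independent. Both $z_i/\sqrt{\Sigma_{ii}}$ and $\epsilon_i/\sigma_i$ are sub-Gaussian with parameter $\gamma$. The noise-to-signal ratios $\tau_i=\sigma_i^2/\Sigma_{ii}$ lie in $(0,\tau]$. We write

$$M_{ij}=\mathbb E[x_ix_j^T],\qquad R_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}.$$

The coordinates of $\epsilon_i$ may be dependent, and the nonzero entries of $c_i$ may be arbitrarily small. Replacing $(c_i,z_i)$ by $(-c_i,-z_i)$ leaves the data unchanged, which leads to the following loss.

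**Definition 2.** A sign-flip matrix is a diagonal matrix with diagonal entries $\pm1$. We set $\mathrm{dist}(\widehat\Sigma,\Sigma)=\min_F\|F\widehat\Sigma F-\Sigma\|_\infty$, where $F$ ranges over sign-flip matrices.

Fix a failure probability $\delta\in(0,1/32]$. Our bounds are expressed through

$$L=\log\frac p\delta,\qquad \varphi=(1+\tau)\sqrt{\frac Ln},\qquad \psi(t)=s\log\Big(1+\frac{\sqrt{qt}}s\Big),$$

$$n_0=\tau(1+\tau)\,s\log\Big(1+\frac{\tau}{1+\tau}\cdot\frac qs\Big).$$

The function $\psi$ is the rate familiar from sparse Gaussian mean testing (Collier et al., 2017; Liu et al., 2021).

### 3.2 Population Properties

The latent covariance can be reconstructed exactly from directions that are far from the true loadings.

**Lemma 1.** *Let $u_i$ be unit vectors with $a_i=\langle u_i,c_i\rangle\ne0$. Put*

$$V_{ij}=u_i^TM_{ij}u_j,\qquad v_i=V_{ii}-\sigma_i^2,\qquad \theta_i=(M_{ii}-\sigma_i^2I)u_i.$$

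*Under Definition 1:*

1. *$\sigma_i^2$ is the smallest eigenvalue of the upper-left $2\times2$ submatrix of $M_{ii}$.*
2. *$v_i=a_i^2\Sigma_{ii}$, and $V_{ij}/\sqrt{v_iv_j}=\mathrm{sign}(a_ia_j)R_{ij}$ for $i\ne j$.*
3. *$\theta_i=a_i\Sigma_{ii}c_i$, and hence $\Sigma_{ii}=\|\theta_i\|^2/v_i$.*
4. *If $a_i^2\ge\tau_i/(4(1+\tau_i))$, then $V_{ii}\le5(1+\tau_i)v_i$.*

We call $u_i$ *informative* if it satisfies the condition in claim 4. When $\tau_i$ is small, an informative direction may be almost orthogonal to $c_i$.

Claim 2 is a form of the correction for attenuation of Spearman (1904). It shows that an inaccurate direction does not bias the correlations. Claim 3 reduces each variance to the squared norm of a sparse vector.

### 3.3 Empirical Estimator

We receive $n$ independent samples and form six disjoint folds of size $N=\lfloor n/6\rfloor$. Let $\widehat M^{[r]}_{ij}$ be the average of $x_ix_j^T$ over fold $r$. Set

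$$\ell=4L,\qquad \eta(t)=A\big(\sqrt{t/N}+t/N\big).$$

For block $i$, the *levels* are $h=0,\dots,\lfloor\log_2q_i\rfloor$, with sizes $k_h=\lceil2^{-h}q_i\rceil$. The constant $A$, and then the constant $B$ below, are fixed sufficiently large in terms of $\gamma$.

**Step 1: directions.** For each block we form a list of unit vectors, each with a weight $w$. The *full list* has two parts.

- For each nonempty set $T$ of coordinates, it contains a $1/2$-net of the unit vectors supported on $T$, with at most $5^{|T|}$ points. These have weight $4|T|\log(eq_i/|T|)$.
- For each $\omega\in\{\pm1\}^N$, let $g=N^{-1}\sum_{m=1}^N\omega_mx_i^{(m)}$, computed on fold 1. If $g\neq0$, then for each level $h$ the list contains $g_S/\|g_S\|$ with $S=\mathrm{top}_{k_h}(g)$. This vector has weight $N+h$.

The alternative *short list* follows the diagonal screening of Johnstone and Lu (2009). For each $k\le q_i$, take the principal submatrix of $\widehat M_{ii}^{[1]}$ on its $k$ largest diagonal entries. The list contains its leading unit eigenvector, padded with zeros, with weight $k$.

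From either list we select

$$u_i\in\arg\max_{(u,w)}\ \frac{u^T\widehat M_{ii}^{[2]}u}{1+\eta(w+\ell)}. \tag{2}$$

Selection on held-out data was used for sparse PCA by Cai et al. (2013).

**Step 2: correlations.** Let $\widehat\sigma_i^2$ be the smallest eigenvalue of the upper-left $2\times2$ submatrix of $\widehat M_{ii}^{[3]}$. Put

$$\widehat V_{ij}=u_i^T\widehat M_{ij}^{[3]}u_j,\qquad \widehat v_i=\widehat V_{ii}-\widehat\sigma_i^2,\qquad \widehat R_{ij}=\frac{\widehat V_{ij}}{\sqrt{\widehat v_i\widehat v_j}}\quad(i\ne j),$$

and $\widehat R_{ii}=1$. If some $\widehat v_i\le0$, we return $\widehat R=\widehat\Sigma=I$.

**Step 3: variances.** For $r=4,5,6$, let $\widehat\theta^{[r]}=(\widehat M_{ii}^{[r]}-\widehat\sigma_i^2I)u_i$. With $S_h=\mathrm{top}_{k_h}(\widehat\theta^{[4]})$ and $d_h=\sqrt{(\ell+h)(k_h+\ell+h)}$, we estimate $\|\theta_i\|^2$ by

$$\widehat\Theta_i=\max_h\Big\{\big\langle\widehat\theta^{[5]}_{S_h},\widehat\theta^{[6]}_{S_h}\big\rangle-B\,\frac{\widehat\sigma_i^2\widehat V_{ii}}N\,d_h\Big\}. \tag{3}$$

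Maximizing penalized estimates of a quadratic functional is an idea of Laurent and Massart (2000); see also Cai and Low (2006). Koltchinskii and Lounici (2016) used inner products between independent estimates to correct bias in PCA. The output is

$$\widehat\Sigma_{ii}=\frac{\max(\widehat\Theta_i,0)}{\widehat v_i},\qquad \widehat\Sigma_{ij}=\sqrt{\widehat\Sigma_{ii}\widehat\Sigma_{jj}}\;\widehat R_{ij}.$$

The procedure uses neither $s$ nor $\tau$. With the short list, it runs in time $O(np^2)+p\cdot\mathrm{poly}(n,q)$. With the full list, Step 1 takes exponential time.

### 3.4 Provable Guarantees

We treat the three steps in order. The first two lemmas show that Step 1 finds an informative direction.

**Lemma 2.** *Suppose that the full list is used and*

$$n\ge C\big((1+\tau)^2L+n_0\big). \tag{4}$$

*Then each $u_i$ is informative with probability at least $1-20e^{-\ell}$.*

**Lemma 3.** *The same conclusion holds for the short list if*

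$$n\ge C\min\big\{(s+\tau^2s^2)(L+\log q),\ (1+\tau)^2(q+L)\big\}. \tag{5}$$

Either condition makes $\varphi$ smaller than any prescribed constant, and we assume one of them in the next two lemmas. For the analysis, let $\widehat F$ be the sign-flip matrix with $\widehat F_{ii}=\mathrm{sign}\langle u_i,c_i\rangle$, where $\mathrm{sign}(0)=1$.

**Lemma 4.** *Condition on folds 1 and 2, and suppose that every $u_i$ is informative. With probability at least $1-4p^2e^{-\ell}$, for all $i$,*

$$\Big|\frac{\widehat\sigma_i^2}{\sigma_i^2}-1\Big|+\Big|\frac{\widehat V_{ii}}{V_{ii}}-1\Big|\le C\sqrt{\frac\ell N},\qquad \Big|\frac{\widehat v_i}{v_i}-1\Big|\le C(1+\tau_i)\sqrt{\frac\ell N}, \tag{6}$$

*and $\|\widehat F\widehat R\widehat F-R\|_\infty\le C\varphi$.*

Sparsity enters the error bound only through the variances.

**Lemma 5.** *Condition on folds 1 to 3, and suppose that $u_i$ is informative and (6) holds. With probability at least $1-50e^{-\ell}$,*

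$$\Big|\frac{\widehat\Sigma_{ii}}{\Sigma_{ii}}-1\Big|\le C\Big(\varphi+\frac{\tau(1+\tau)\psi(L)}n\Big).$$

These lemmas give the upper bound.

**Theorem 1.** *Under Definition 1, use the full list and assume (4), or use the short list and assume (5). With probability at least $1-\delta$,*

$$\|\widehat F\widehat R\widehat F-R\|_\infty\le C(1+\tau)\sqrt{\frac Ln} \tag{7}$$

*and*

$$\max_{i,j}\frac{|(\widehat F\widehat\Sigma\widehat F-\Sigma)_{ij}|}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}\le C\left[(1+\tau)\sqrt{\frac Ln}+\tau(1+\tau)\frac sn\log\Big(1+\frac{\sqrt{qL}}s\Big)\right]. \tag{8}$$

*Proof.* The failure probabilities in Lemmas 2 to 5 sum to at most $74p^2(\delta/p)^4\le\delta$. Lemma 4 gives (7), so $|\widehat R_{ij}|\le2$. Let $m_{ij}$ be the geometric mean of $\widehat\Sigma_{ii}/\Sigma_{ii}$ and $\widehat\Sigma_{jj}/\Sigma_{jj}$. It lies between these two ratios, so Lemma 5 bounds $|m_{ij}-1|$. The $(i,j)$ term in (8) is at most $2|m_{ij}-1|+C\varphi$. ∎

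To compare with (1), take constant variances. The Cauchy–Schwarz inequality gives $2\psi(L)\le s\log(1+q/s)+L$, so (8) is at most of order

$$\sqrt{\frac Ln}+\frac{s\log(eq/s)}n.$$

Moreover, (5) holds whenever (1) is below a small constant and $\delta$ is fixed. In that whole range, the improvement is therefore attained in polynomial time.

If a positive semidefinite output is wanted, replace $\widehat R$ by a nearest correlation matrix in $\|\cdot\|_\infty$. This at most doubles the error in (7).

### 3.5 Optimality

Let $\mathcal G$ be the set of Gaussian models in Definition 1 with $q_i=q$, $\sigma_i^2=\tau$ and $1\le\Sigma_{ii}\le2$. Let $n_{\rm cov}$ be the least $n$ for which some estimator satisfies

$$\sup_{\mathcal G}\ \mathbb P\big(\mathrm{dist}(\widehat\Sigma,\Sigma)>\Delta\big)\le\delta.$$

The estimator may depend on $s$ and $\tau$. Define $n_{\rm cor}$ in the same way, with $R$ in place of $\Sigma$.

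**Theorem 2.** *For all $p\ge2$, $2\le s\le q$, $\tau>0$, $0<\Delta\le1/6$ and $0<\delta\le1/32$, with absolute constants,*

$$n_{\rm cov}\asymp\frac{(1+\tau)^2L}{\Delta^2}+\frac{\tau(1+\tau)\psi(L)}\Delta+n_0,\qquad n_{\rm cor}\asymp\frac{(1+\tau)^2L}{\Delta^2}+n_0.$$

Thus unknown sparsity, unknown noise variances and non-Gaussian noise together cost only a constant factor.

Each term can dominate. For $\tau=1$, $L\asymp1$ and $q=s^2$, the three terms are of order $\Delta^{-2}$, $s/\Delta$ and $s\log s$. Covariances are then strictly harder than correlations when $1/s\ll\Delta\ll1/\log s$.

Accurate estimation of a loading requires order $\tau(1+\tau)s\log(eq/s)$ samples (Cai et al., 2015, Theorem 4). This can far exceed $n_{\rm cov}$. For $s=q$ and $\tau=q^{-1/2}$, it is of order $\sqrt q$, while $n_{\rm cov}\asymp L/\Delta^2$. In the dense case this reflects a known asymmetry between left and right singular vectors (Cai and Zhang, 2018). The quantity $n_0$ gives the threshold at every sparsity and noise level.

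## 4 APPLICATION: LATENT-VARIABLE PRECISION MATRIX ESTIMATION

Suppose that $\Sigma$ is invertible. For Gaussian $z$, the support of $\Omega=\Sigma^{-1}$ is the conditional independence graph. The matrix $\Gamma=R^{-1}$ has the same support, so Step 3 can be skipped.

We apply the constrained $\ell_1$ method of Cai et al. (2011), whose argument we also follow. Let $\Lambda$ bound the $\ell_1$ norm of every column of $\Gamma$, and let $\Delta_n$ be the right side of (7). With $\mathbf e_j$ the $j$-th basis vector, define column $j$ of $\widehat\Gamma$ by

$$\widehat\Gamma_j\in\arg\min\big\{\|g\|_1:\ \|\widehat Rg-\mathbf e_j\|_\infty\le\Lambda\Delta_n\big\}.$$

**Corollary 1.** *Under the conditions of Theorem 1, with probability at least $1-\delta$,*

$$\|\widehat F\widehat\Gamma\widehat F-\Gamma\|_\infty\le2\Lambda^2\Delta_n.$$

*If all nonzero entries of $\Gamma$ have magnitude at least $\beta>4\Lambda^2\Delta_n$, then on this event*

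$$\{(i,j):|\widehat\Gamma_{ij}|>2\Lambda^2\Delta_n\}=\mathrm{supp}(\Omega).$$

*Proof.* Put $R'=\widehat FR\widehat F$ and $\Gamma'=\widehat F\Gamma\widehat F=(R')^{-1}$. By (7), the column $\Gamma'_j$ is feasible, so $\|\widehat\Gamma_j\|_1\le\Lambda$. Hence $\|R'\widehat\Gamma_j-\mathbf e_j\|_\infty\le2\Lambda\Delta_n$. Multiplying by $\Gamma'$ gives the error bound, and the support claim follows. ∎

With the full list, order $n_0+(1+\tau)^2\Lambda^4L/\beta^2$ samples therefore recover the graph. The cost of the unknown loadings is additive and does not grow as the edges become weaker.

## 5 CONCLUDING REMARKS

We have determined, up to constants, the sample complexity of estimating latent covariances and latent correlations. We have not determined the smallest sample size at which polynomial-time methods succeed. The hardness results for sparse PCA (Berthet and Rigollet, 2013) suggest that some gap between (4) and (5) is unavoidable. Other open directions are sharp constants and models with several latent variables per block.

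## References

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*, 2013.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 2011.

T. Cai and M. Low. Optimal adaptive estimation of a quadratic functional. *The Annals of Statistics*, 34, 2006.

T. Cai, Z. Ma, and Y. Wu. Sparse PCA: Optimal rates and adaptive estimation. *The Annals of Statistics*, 41, 2013.

T. Cai, Z. Ma, and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 161, 2015. arXiv:1305.3235.

T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *The Annals of Statistics*, 46, 2018.

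O. Collier, L. Comminges, and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *The Annals of Statistics*, 45, 2017.

C. Cui and G. Xu. Statistical analysis of block structured latent variable models. arXiv:2608.10328, 2026.

C. Eisenach, F. Bunea, Y. Ning, and C. Dinicu. High-dimensional inference for cluster-based graphical models. *Journal of Machine Learning Research*, 21, 2020.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

J. Janková and S. van de Geer. De-biased sparse PCA: Inference for eigenstructure of large covariance matrices. *IEEE Transactions on Information Theory*, 67, 2021. arXiv:1801.10567.

I. Johnstone and A. Lu. On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association*, 104, 2009.

P. Knight and J. Chhor. Minimax optimal submatrix detection: Sharp non-asymptotic rates. arXiv:2605.09569, 2026.

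V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 2016.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28, 2000.

H. Liu, C. Gao, and R. Samworth. Minimax rates in sparse, high-dimensional change point detection. *The Annals of Statistics*, 49, 2021.

H. Long, Q. Song, and J. Honorio. Provable guarantees for estimating covariances between latent variables with application to precision matrix estimation. *International Conference on Artificial Intelligence and Statistics*, 2026.

C. Spearman. The proof and measurement of association between two things. *American Journal of Psychology*, 15, 1904.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

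R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Supplementary Material

In arguments about one block, we drop the index $i$ and write $\lambda=\Sigma_{ii}$, $J=\mathrm{supp}(c)$ and $V(u)=u^TM_{ii}u$. In those arguments $q,s,\tau$ denote the block's own values $q_i,|J|,\tau_i$. This is allowed because our sample size conditions and error bounds are nondecreasing in all three. An overline denotes an average over one fold.

## A Auxiliary Results

### A.1 Concentration

We use Bernstein's inequality for products (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Let $Y$ and $Y'$ be possibly dependent and sub-Gaussian with parameters $\gamma\alpha$ and $\gamma\alpha'$. If $A$ is large enough in terms of $\gamma$, then for all $t>0$,

$$\mathbb P\big(|\overline{YY'}-\mathbb EYY'|>\alpha\alpha'\eta(t)\big)\le2e^{-t}. \tag{9}$$

By independence of $z$ and $\epsilon$, the variable $u^Tx$ is sub-Gaussian with parameter $\gamma\sqrt{V(u)}$. Fix a set $T$ of $k$ coordinates. Whiten these coordinates and apply (9) on a $1/4$-net with at most $9^k\le e^{3k}$ points. With probability at least $1-2e^{-t}$,

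$$\big|\overline{(u^Tx)^2}-V(u)\big|\le2\eta(t+3k)V(u)\quad\text{for all $u$ supported on }T. \tag{10}$$

Call a random vector $\xi$ *$\nu$-regular* if $\mathbb P(|\langle f,\xi\rangle|>\nu\sqrt t)\le2e^{-t}$ for every fixed unit vector $f$ and every $t\ge\ell$. A $1/2$-net then gives, for fixed $T$ and $t\ge\ell$,

$$\mathbb P\big(\|\xi_T\|^2>4\nu^2(t+2|T|)\big)\le2e^{-t}. \tag{11}$$

### A.2 Keeping the Largest Coordinates

Call a level $h$ *admissible* if $h=0$ or $k_h\ge2s$.

**Lemma 6.** *Let $g=\mu c+\xi$, where $\mu$ is any random scalar and $\xi$ is $\nu$-regular. Fix an admissible $h$ and let $S=\mathrm{top}_{k_h}(g)$. With probability at least $1-4e^{-\ell}$,*

$$\|\xi_S\|^2\le C\nu^2\big((1+h)k_h+\ell\big),\qquad \mu^2\|c_{S^c}\|^2+\langle c,\xi_S\rangle^2\le C\nu^2(sh+\ell).$$

*Proof.* Write $k=k_h$. Since $\log\binom qk\le k\log(eq/k)\le k(1+h)$, the first bound follows from (11) and a union bound over all sets of size $k$.

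If $h=0$, then $S^c$ is empty, and the second bound follows from regularity in direction $c$.

If $h\ge1$, then (11) gives $\langle c,\xi_S\rangle^2\le\|\xi_J\|^2\le C\nu^2(s+\ell)$. The set $S\setminus J$ has at least $k/2$ elements, and $g=\xi$ on it. Thus $g_j^2\le2\|\xi_S\|^2/k$ for every $j\notin S$, and

$$\mu^2\|c_{S^c}\|^2\le2\|g_{J\setminus S}\|^2+2\|\xi_J\|^2\le\frac{4s}k\|\xi_S\|^2+2\|\xi_J\|^2\le C\nu^2(sh+\ell).\qquad∎$$

**Lemma 7.** *Let $t\ge1$ and $D=\psi(t)+t$. There is an admissible level $h$ with*

$$sh\le CD,\qquad(1+h)(t+h)k_h\le CD^2.$$

*Proof.* Let $K=\max(2s,s^2/t)$.

If $K\ge q$, take $h=0$, so that we need $qt\le CD^2$. When $s^2\ge qt$, this follows from $\psi(t)\ge\sqrt{qt}\log2$. Otherwise $q\le2s<2\sqrt{qt}$, so $qt<4t^2$.

If $K<q$, take $h=\lfloor\log_2(q/K)\rfloor$. Then $2s\le k_h\le3K$. Since $qt/s^2>1$,

$$s(1+h)\le s\big(1+\log_2(qt/s^2)\big)\le C\psi(t).$$

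It follows that $(1+h)tK\le2s(1+h)t+s^2(1+h)\le CD^2$ and $(1+h)hK\le2s^2(1+h)^2\le CD^2$. ∎

### A.3 Tools for the Lower Bound

For two laws, let $o(P_0,P_1)=\int\min(dP_0,dP_1)=1-\mathrm{TV}(P_0,P_1)$. We use the inequalities (Tsybakov, 2009, Section 2.4)

$$o(P_0,P_1)\ge\tfrac12e^{-\mathrm{KL}(P_1\|P_0)}\ge\frac1{2(1+\chi^2(P_1\|P_0))},\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2}. \tag{12}$$

Let $P_0=N(0,\tau I)$, and let $P_1$ be obtained by adding an independent random signal $U$. If $U'$ is an independent copy of $U$, then (Ingster and Suslina, 2003)

$$1+\chi^2(P_1\|P_0)=\mathbb E\exp(\langle U,U'\rangle/\tau). \tag{13}$$

If $g\in\mathbb R^n$ is rotation invariant and $\|g\|\le r$, then

$$\mathbb Ee^{\langle f,g\rangle}\le\exp\big(r^2\|f\|^2/(2n)\big). \tag{14}$$

This holds because a coordinate of a uniform unit vector has $2j$-th moment at most $(2j-1)!!/n^j$.

If $Y$ is sub-Gaussian with parameter $1$, then integrating its moment generating function against a Gaussian gives

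$$\mathbb Ee^{\alpha Y^2}\le(1-2\alpha)^{-1/2},\qquad0\le\alpha<1/2. \tag{15}$$

Finally, we define a prior $\Pi(k,d)$ on $k$-sparse unit vectors in $\mathbb R^d$. Fix $k$ disjoint groups of $G=\lfloor d/k\rfloor$ coordinates. Independently in each group, choose one coordinate uniformly and give it the value $\pm k^{-1/2}$ with a uniform sign.

**Lemma 8.** *Let $\pi,\pi'$ be independent draws from $\Pi(k,d)$ and let $W=k\langle\pi,\pi'\rangle$. Then $W$ is symmetric, and for all real $t$,*

$$\log\mathbb Ee^{tW}\le\min\Big\{\frac kG(\cosh t-1),\ \frac{2kt^2}{\log(1+G)}\Big\}.$$

*Proof.* The variable $W$ is a sum of $k$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/G$. Thus $\mathbb Ee^{tW}=(1+(\cosh t-1)/G)^k$, which gives the first bound.

Put $b=\log(1+G)$. If $|t|\ge b/2$, then $\log\mathbb Ee^{tW}\le k|t|\le2kt^2/b$. If $|t|<b/2$, combine the first bound with $\cosh t-1\le t^2e^{b/2}/2$ and $G=2e^{b/2}\sinh(b/2)\ge be^{b/2}$. ∎

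We use $(k,d)=(s-1,q-1)$ and $(k,d)=(s,q)$. In both cases $G\ge q/(2s)$ and $k/G\le2s^2/q$.

## B Proofs

### B.1 Proof of Lemma 1

By independence, $M_{ij}=\Sigma_{ij}c_ic_j^T+1[i=j]\sigma_i^2I$. A $2\times2$ principal submatrix of $M_{ii}$ is therefore $\sigma_i^2I$ plus a positive semidefinite matrix of rank at most one. This gives claim 1. Claims 2 and 3 follow by substitution. For claim 4, $V_{ii}/v_i=1+\tau_i/a_i^2\le5(1+\tau_i)$. ∎

### B.2 Proof of Lemma 2

**Selection.** The weights of the full list satisfy

$$\sum e^{-w}\le\sum_{k\ge1}(5/e^3)^k+(2/e)^N\sum_{h\ge0}e^{-h}\le2.$$

The short list also has $\sum e^{-w}\le2$. Condition on fold 1, including its latent variables, and fix a candidate $(u_*,w_*)$. By (9), the following holds with probability at least $1-6e^{-\ell}$. Every candidate $u'$ has objective at most $V(u')$ in (2), and $u_*^T\widehat M^{[2]}u_*\ge(1-\eta(\ell))V(u_*)$.

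Let $u$ be the selected vector. Put $a=\langle u,c\rangle$, $a_*=\langle u_*,c\rangle$ and $\eta_*=\eta(w_*+\ell)$. Since $V(u)=\lambda(a^2+\tau)$,

$$a^2+\tau\ge(a_*^2+\tau)\frac{1-\eta(\ell)}{1+\eta_*},\qquad\text{and hence}\qquad a^2\ge a_*^2-2\eta_*(1+\tau). \tag{16}$$

It remains to find a good candidate. We first choose a small constant $\tau_0=\tau_0(\gamma)\in(0,1)$, as required in Case 1, and then choose the constant in (4).

**Case 1: $\tau\le\tau_0$.** Put $D=\psi(N)+N$ and $\rho=\tau D/N$. We claim that $\rho\le2\tau_0$.

Let $r=\tau q/s$ and define $b$ by $N=b\tau s\log(1+r)$. Bernoulli's inequality gives $\tau s\log(1+r)\le n_0$, so (4) ensures $b\ge\tau_0^{-2}$. Then

$$\psi(N)=s\log\big(1+\sqrt{br\log(1+r)}\big)\le s\log(1+\sqrt b\,r)\le s\sqrt b\log(1+r).$$

Hence $\tau\psi(N)/N\le b^{-1/2}\le\tau_0$, which proves the claim.

Take $\omega_m=\mathrm{sign}(z^{(m)})$. The corresponding vector is $g=\mu c+\xi$, where $\mu=\overline{|z|}$ and $\xi=\overline{\omega\epsilon}$. Conditioning on the latent variables shows that $\xi$ is $\nu$-regular with $\nu^2=2\gamma^2\sigma^2/N$.

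Hölder's inequality gives $\mathbb E|z|\ge\lambda^{3/2}/(\mathbb Ez^4)^{1/2}\ge\sqrt\lambda/C$. Since $N\ge C\ell$, Hoeffding's inequality for sub-Gaussian variables gives $\mu\ge\mathbb E|z|/2$ with probability at least $1-2e^{-\ell}$. On this event, $\nu^2\le C\tau\mu^2/N$.

Choose $h$ by Lemma 7 with $t=N$, and let $S=\mathrm{top}_{k_h}(g)$. Note that $\ell\le N\le D$ and $h\le CD$. Lemma 6 gives

$$\mu^2\|c_{S^c}\|^2+\langle c,\xi_S\rangle^2\le C\nu^2D\le C\rho\mu^2.$$

For small $\tau_0$, it follows that $\langle c,g_S\rangle=\mu(1-\|c_{S^c}\|^2)+\langle c,\xi_S\rangle\ge\mu/2$. By the other bound of Lemma 6, the candidate $u_*=g_S/\|g_S\|$ satisfies

$$\frac1{a_*^2}\le\frac{4\|g_S\|^2}{\mu^2}\le8+\frac{C\tau}N\big((1+h)k_h+\ell\big).$$

Its weight is $N+h$, so $1+\eta_*\le C(N+h)/N$. Lemma 7 now yields

$$\frac{\tau(1+\eta_*)}{a_*^2}\le\frac{C\tau(N+h)}N+\frac{C\tau^2(N+h)\big((1+h)k_h+\ell\big)}{N^2}\le C(\rho+\rho^2).$$

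The constants here do not depend on $\tau_0$, so we may choose $\tau_0$ to make the right side at most $1/4$. Since $\eta(\ell)\le1/2$, the first inequality in (16) gives $a^2+\tau\ge2\tau$. Thus $a^2\ge\tau$, and $u$ is informative.

**Case 2: $\tau>\tau_0$.** Let $\kappa_0=\tau_0/(1+\tau_0)$. By concavity of the logarithm and $(1+t)^2\ge et$,

$$n_0\ge\kappa_0^2(1+\tau)^2s\log(1+q/s)\ge\tfrac12\kappa_0^2(1+\tau)^2s\log(eq/s).$$

The net on $J$ contains a vector $u_*$ with $a_*\ge7/8$ and $w_*=4s\log(eq/s)$. Condition (4) ensures $\eta_*\le1/(4(1+\tau))$. By (16), $a^2\ge49/64-1/2>1/4$.

In both cases the failure probability is at most $12e^{-\ell}$. ∎

### B.3 Proof of Lemma 3

Take $k=s$ if the first term attains the minimum in (5), and $k=q$ otherwise. Let $T$ be the corresponding set of $k$ coordinates, and let $u_*$ be its candidate.

We first show that $\|c_T\|^2\ge7/8$. This is clear for $k=q$. For $k=s$, condition (5) gives $\eta_1:=\eta(\ell+\log q)\le1/(16(1+s\tau))$. By (9), all diagonal entries of $\widehat M^{[1]}$ have relative error at most $\eta_1$, with probability at least $1-2e^{-\ell}$. Their sum over $T$ is at least their sum over $J$, so

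$$(1+\eta_1)(\|c_T\|^2+s\tau)\ge(1-\eta_1)(1+s\tau).$$

This gives $\|c_T\|^2\ge1-2\eta_1(1+s\tau)\ge7/8$.

Next, apply (10) to all sets of size $k$. With probability at least $1-2e^{-\ell}$, the empirical variance in every $k$-sparse direction has relative error at most

$$\eta_2:=2\eta\big(\ell+4k\log(eq/k)\big)\le\frac1{16(1+\tau)}.$$

The last inequality uses (5) and $(1+\tau)^2s\le2(s+\tau^2s^2)$. Comparing $u_*$ with $c_T/\|c_T\|$ gives $a_*^2\ge\|c_T\|^2-2\eta_2(1+\tau)\ge3/4$. Since $\eta_*=\eta(k+\ell)\le\eta_2$, (16) gives $a^2\ge1/4$. ∎

### B.4 Proof of Lemma 4

Apply (9) to all pairs $u_i^Tx_i$ and $u_j^Tx_j$. Apply (10) to the first two coordinates of every block. With probability at least $1-4p^2e^{-\ell}$,

$$|\widehat V_{ij}-V_{ij}|\le C\sqrt{V_{ii}V_{jj}\,\ell/N},\qquad|\widehat\sigma_i^2-\sigma_i^2|\le C\sigma_i^2\sqrt{\ell/N}.$$

For the second bound, minimize the quadratic forms in (10) over unit vectors and use claim 1 of Lemma 1. Since $\sigma_i^2\le V_{ii}\le5(1+\tau_i)v_i$, we obtain (6). For $i\neq j$, we also obtain

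$$\Big|\frac{\widehat V_{ij}}{\sqrt{v_iv_j}}-\widehat F_{ii}\widehat F_{jj}R_{ij}\Big|\le C\varphi.$$

Replacing $v_i,v_j$ by $\widehat v_i,\widehat v_j$ multiplies the first term by a factor within $C\varphi$ of one. As $|R_{ij}|\le1$ and $\varphi$ is small, the claim follows. ∎

### B.5 Proof of Lemma 5

Write $y=u^Tx$, $V=V(u)$, $v=a^2\lambda$ and $\mu=a\lambda$, so that $\lambda=\mu^2/v$. On fold $r\in\{4,5,6\}$,

$$\widehat\theta^{[r]}=\mu_rc+\xi_r,\qquad\mu_r=\overline{zy},\qquad\xi_r=\overline{\epsilon y}-\widehat\sigma^2u.$$

We have $\mathbb E[zy]=\mu$ and $\lambda V/\mu^2=V/v\le5(1+\tau)$. By (9), with probability at least $1-6e^{-\ell}$,

$$|\mu_r/\mu-1|\le C\varphi\le\tfrac12\qquad(r=4,5,6). \tag{17}$$

**Regularity of the noise.** Let $\mathcal E_r$ be the event that $\overline{y^2}\le2V$ on fold $r$. It has probability at least $1-2e^{-\ell}$. We claim that $\xi_r1[\mathcal E_r]$ is $\nu$-regular with $\nu^2=C\sigma^2V/N$. Fix a unit vector $f$.

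For $\ell\le t\le N$, apply (9) to $f^T\epsilon$ and $y$, noting that $\mathbb E[\epsilon y]=\sigma^2u$. The remaining term satisfies $|\widehat\sigma^2-\sigma^2|\le C\sigma\sqrt{Vt/N}$ by (6). This gives the required tail bound.

For $t>N$, (9) gives $\overline{(f^T\epsilon)^2}\le C\sigma^2t/N$ with probability at least $1-2e^{-t}$. On $\mathcal E_r$, the Cauchy–Schwarz inequality then gives

$$|\langle f,\xi_r\rangle|\le C\sigma\sqrt{Vt/N}+\widehat\sigma^2\le\nu\sqrt t.$$

This proves the claim. From now on we replace $\xi_r$ by $\xi_r1[\mathcal E_r]$. The replacement preserves independence across folds and changes the estimator with probability at most $6e^{-\ell}$. We record that

$$\frac{\nu^2}{\mu^2}=\frac{C\tau V}{Nv}\le\frac{C\tau(1+\tau)}N. \tag{18}$$

**A bound for all levels.** Condition on fold 4 and put $b_h=\|c_{S_h^c}\|$. With probability at least $1-20e^{-\ell}$, for $r=5,6$ and all $h$,

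$$|\langle c,\xi_r\rangle|\le\nu\sqrt\ell,\qquad|\langle c_{S_h^c},\xi_r\rangle|\le\nu b_h\sqrt{\ell+h},\qquad|\langle(\xi_5)_{S_h},\xi_6\rangle|\le C\nu^2d_h.$$

The first two bounds follow from regularity. For the third, apply (11) to $\xi_5$ with $t=\ell+h$, and then use the regularity of $\xi_6$ conditionally on $\xi_5$. The failure probabilities are summable because $\sum_he^{-h}<2$.

Let $P_h$ be the inner product in (3). Expand it using $c_{S_h}=c-c_{S_h^c}$ and (17):

$$\begin{aligned}|P_h-\mu_5\mu_6(1-b_h^2)|&\le3|\mu|\nu\sqrt\ell+3|\mu|\nu b_h\sqrt{\ell+h}+C\nu^2d_h\\&\le3|\mu|\nu\sqrt\ell+\tfrac14\mu^2b_h^2+C_1\nu^2d_h.\end{aligned}$$

The last step uses $\ell+h\le d_h$, and the constant $C_1$ does not depend on $B$. By (17) and (18),

$$\tfrac14\mu^2\le\mu_5\mu_6\le\tfrac94\mu^2,\qquad|\mu_5\mu_6-\mu^2|+3|\mu|\nu\sqrt\ell\le C\varphi\mu^2.$$

Therefore, for every $h$,

$$-C\varphi\mu^2-3\mu^2b_h^2-C_1\nu^2d_h\ \le\ P_h-\mu^2\ \le\ C\varphi\mu^2+C_1\nu^2d_h. \tag{19}$$

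**The penalized maximum.** By (6), $\widehat\sigma^2\widehat V$ is within a factor 4 of $\sigma^2V$. For a sufficiently large fixed $B$, the penalty in (3) thus lies between $C_1\nu^2d_h$ and $C\nu^2d_h$. The upper bound in (19) gives $\widehat\Theta\le\mu^2(1+C\varphi)$.

For the other direction, choose $h$ by Lemma 7 with $t=\ell$, and put $D=\psi(\ell)+\ell$. Then

$$d_h\le\sqrt{(\ell+h)k_h}+\ell+h\le CD.$$

Lemma 6 on fold 4, together with (17), gives $\mu^2b_h^2\le C\nu^2D$, except with probability $4e^{-\ell}$. The lower bound in (19) now gives $\widehat\Theta\ge\mu^2(1-C\varphi)-C\nu^2D$. By (18),

$$\Big|\frac{\widehat\Theta}{\mu^2}-1\Big|\le C\varphi+\frac{C\tau(1+\tau)(\psi(\ell)+\ell)}N.$$

We have $\psi(\ell)\le2\psi(L)$ and $\tau(1+\tau)\ell/N\le C\varphi^2\le C\varphi$. Taking the positive part of $\widehat\Theta$ does not increase its error. Dividing by $\widehat v$ and using (6) completes the proof. The total failure probability is at most $36e^{-\ell}$. ∎

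### B.6 Proof of Theorem 2

The upper bounds follow from Theorem 1 with $\gamma=1$. We prove a lower bound for each term separately, and the largest of these is at least a third of their sum.

All three arguments use the same reduction. Take $m$ disjoint groups of blocks. In each group, independently, a fair coin selects one of two priors, with data laws $P_0$ and $P_1$. Different groups are independent, and any remaining blocks are independent with a fixed law in the class.

Suppose that each coin determines the magnitude of an entry of the target matrix, and that the two possible magnitudes differ by more than $2\Delta$. An estimator with the required accuracy then identifies all coins with probability at least $1-\delta$. By independence, the best possible probability is $(1-o(P_0,P_1)/2)^m$. Since $-\log(1-\delta)\le2\delta$,

$$o(P_0,P_1)\le4\delta/m. \tag{20}$$

We also use $e^L\ge64$, which gives $L-\log32\ge L/6$.

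**The term $(1+\tau)^2L/\Delta^2$.** Form $m=\lfloor p/2\rfloor\ge p/3$ pairs of blocks, with loadings $\mathbf e_1$ and unit latent variances. Within a pair, the latent correlation is $0$ or $3\Delta$. Then

$$\mathrm{KL}(P_1\|P_0)=-\frac n2\log\Big(1-\frac{9\Delta^2}{(1+\tau)^2}\Big)\le\frac{9n\Delta^2}{(1+\tau)^2}.$$

By (12) and (20), this divergence is at least $L-\log24\ge L/6$. This proves the bound for both $n_{\rm cov}$ and $n_{\rm cor}$.

**The term $\tau(1+\tau)\psi(L)/\Delta$.** Let each block be a group, so $m=p$. Its $n\times q$ data matrix is

$$X=\zeta\,(1,b^T)+E,$$

where $\zeta\sim N(0,I_n)$ and $E$ has independent $N(0,\tau)$ entries. Under $P_0$, let $b=0$. Under $P_1$, let $b=\sqrt{3\Delta}\,\pi$ with $\pi\sim\Pi(s-1,q-1)$. The loading is $s$-sparse, and the latent variance is $1$ or $1+3\Delta$.

Let $\kappa=\tau/(1+\tau)$, and let $f$ be the first column of $X$ divided by $1+\tau$. Then

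$$\zeta=f+\sqrt\kappa\,g,\qquad f\sim N\big(0,I_n/(1+\tau)\big),\qquad g\sim N(0,I_n),$$

with $f$ and $g$ independent. Reveal $\|g\|$ to the statistician, which can only decrease $o(P_0,P_1)$. The pair $(f,\|g\|)$ has the same law under both hypotheses. By Markov's inequality, with probability at least $1/2$,

$$\|f\|^2\le4n/(1+\tau),\qquad\|g\|^2\le4n.$$

Condition on such a pair. Then $\|\zeta\|^2\le8n$. By (13), the laws of the remaining columns satisfy

$$1+\chi^2=\mathbb E\exp(\beta\langle\zeta,\zeta'\rangle),\qquad\beta=\langle b,b'\rangle/\tau,$$

where $\zeta'=f+\sqrt\kappa g'$ and $(b',g')$ is a conditionally independent copy of $(b,g)$. Apply (14) first to $g'$ and then to $g$:

$$\begin{aligned}\mathbb E_{g,g'}e^{\beta\langle\zeta,\zeta'\rangle}&\le\exp\big(16\beta^2\kappa n+\beta\|f\|^2+2\beta^2\kappa\|f\|^2\big)\\&\le\exp\Big(\frac{4|\beta|n}{1+\tau}+24\beta^2\kappa n\Big)\le\exp\big(\alpha|\langle b,b'\rangle|\big).\end{aligned}$$

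Here $\alpha=28n/(\tau(1+\tau))$, and we used $|\langle b,b'\rangle|\le1$. By symmetry, $1+\chi^2\le2H$, where $H=\mathbb Ee^{\alpha\langle b,b'\rangle}$.

Averaging (12) over $(f,\|g\|)$ gives $o(P_0,P_1)\ge1/(8H)$. With (20), this implies $\log H\ge L-\log32\ge L/6$.

Put $t=3\Delta\alpha/(s-1)$. By Lemma 8 and $\cosh t-1\le(e^t-1)^2/2$,

$$\frac L6\le\log H\le\frac{s^2}q(e^t-1)^2.$$

Thus $t\ge\log(1+\sqrt{qL/6}/s)\ge\psi(L)/(\sqrt6\,s)$. Since $s-1\ge s/2$, we conclude that $n\ge\tau(1+\tau)\psi(L)/(C\Delta)$.

**The term $n_0$.** Use a single group made of blocks 1 and 2. Draw their loadings independently from $\Pi(s,q)$. Their latent variances are $1$, and their correlation is $0$ under $P_0$ and $1/2$ under $P_1$.

We show that, if $n\le n_0/C$, both laws are within total variation $1/4$ of pure noise. This gives $o(P_0,P_1)\ge1/2$ and contradicts (20), for both $\Sigma$ and $R$.

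Fix either hypothesis, and let $\zeta_1,\zeta_2\in\mathbb R^n$ be the latent samples. Condition on $\|\zeta_1\|^2\le16n$ and $\|\zeta_2\|^2\le16n$. By Markov's inequality, this changes the data law by at most $1/8$ in total variation. Each $\zeta_i$ remains rotation invariant. By (13) and the Cauchy–Schwarz inequality, the divergence from pure noise satisfies

$$1+\chi^2\le\max_{i=1,2}\ \mathbb E\exp\Big(\frac{2WZ_i}{\tau s}\Big),\qquad Z_i=\langle\zeta_i,\zeta_i'\rangle.$$

Here $\zeta_i'$ is an independent copy of the conditioned $\zeta_i$, and $W$ is as in Lemma 8 and independent of $Z_i$. Fix $i$, write $Z=Z_i$, and call the expectation $H$. We have $|Z|\le16n$. By (14), $Z$ is sub-Gaussian with parameter $16\sqrt n$.

*Suppose that $\tau\ge1$.* Integrating over $Z$ first gives $H\le\mathbb E\exp(512nW^2/(\tau s)^2)$. By Lemma 8, $W$ is sub-Gaussian with squared parameter $4s/\log(1+G)$. So (15) applies with

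$$\alpha=\frac{2048\,n}{\tau^2s\log(1+G)}\le\frac{Cn}{n_0}.$$

The inequality uses $G\ge q/(2s)$ and $n_0\le2\tau^2s\log(1+q/s)$.

*Suppose that $\tau<1$.* Put $t_0=32n/(\tau s)$ and $r=\tau q/s$. The function $(\cosh t-1)/t^2$ increases with $|t|$, and $|2Z/(\tau s)|\le t_0$. Integrating over $W$ first, Lemma 8 gives

$$H\le\mathbb E\exp\Big(\frac{\alpha Z^2}{256n}\Big),\qquad\alpha=\frac{2s^2}{qn}(\cosh t_0-1).$$

Since $2(\cosh t-1)\le(e^t-1)^2\le t(e^{2t}-1)$ for $t\ge0$, we have $\alpha\le32(e^{2t_0}-1)/r$. Also $n_0\le2\tau s\log(1+r)$, so $2t_0\le(128n/n_0)\log(1+r)$. If $128n\le n_0$, Bernoulli's inequality gives $e^{2t_0}-1\le128rn/n_0$. Hence $\alpha\le Cn/n_0$ again.

In both cases, (15) gives $\chi^2\le1/16$ once $n/n_0$ is below an absolute constant. By (12), the total variation distance from pure noise is then at most $1/8+1/8=1/4$, as required. ∎
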